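# Differential Privacy, SPARQL and the Price of Predicate Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buil-Aranda, Lobo and Olmedo answer SPARQL counting queries privately, with noise that grows with the product of the predicate multiplicities of a star. They ask whether this dependence can be removed for DISTINCT queries. We answer the question for a family of three-star queries in their fragment. Let $K$ be the product of the multiplicities with the largest one left out. On graphs with $n$ individuals, an $\epsilon$-private mechanism with unbounded running time has error $O(\log n/\epsilon)$ times one plus the local sensitivity, whatever the multiplicities. A polynomial-time mechanism loses a further factor $K$. We then prove that, up to polylogarithmic factors, every polynomial-time private mechanism with high-probability accuracy loses this factor, even against the exact smooth sensitivity. The lower bound holds at constant $\epsilon$, for multiplicities up to $2^{(\log n)^{1/50}}$. It assumes that 3-SAT with $N$ clauses has no circuits of size $2^{O(N^{0.99})}$.

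**Keywords:** Differential Privacy, SPARQL, smooth sensitivity, lower bounds

## 1. Introduction

Privacy is paid for in accuracy, and whoever operates a private query engine would like to know how much of the payment is necessary. Some noise is forced by the definition of privacy. Some is present only because the engine works with an estimate of sensitivity that is easy to compute.

For RDF data, Buil-Aranda, Lobo and Olmedo [1] obtain such an estimate by adapting elastic sensitivity [2]. A *differential privacy schema* divides the graph into star-shaped individuals, and the administrator bounds the number of values that an individual may have for each predicate. If the bounds for a star $S$ are $\kappa_1\ge\dots\ge\kappa_j$, the estimate contains the factor $\kappa(S)=\kappa_1\cdots\kappa_j$, even when every individual in the actual graph has little influence. The conclusions of [1] single out DISTINCT queries as the ones most in need of protection. They also suggest that the estimate for these queries might be made wholly or partly independent of multiplicity.

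In this paper we determine how far such an improvement can go for a fixed query $Q_j$, which counts the companies having a vacancy that some person can fill. The answer is governed by

$$K=\kappa(S)/\kappa_1=\kappa_2\cdots\kappa_j .$$

With unbounded running time, multiplicity can be removed altogether, and the error is within a logarithmic factor of one plus the *local* sensitivity. In polynomial time the same holds with an additional factor $K$ (Theorem 1).

Our main result is that this factor is necessary (Theorem 2). Assume that 3-SAT has no circuits of size $2^{O(N^{0.99})}$, and let $j\ge2$ and $\kappa_1\le 2^{(\log n)^{1/50}}$. Then every polynomial-time private mechanism, on some graphs, errs by $K/\mathrm{polylog}(n)$ times the exact smooth sensitivity. This happens with probability $n^{-o(1)}$ at constant $\epsilon\le 1$, and with constant probability when $\epsilon\le1/\sqrt{\log n}$. Against local sensitivity, it happens with constant probability at constant $\epsilon$ (Theorem 3). An efficient engine can therefore drop the largest factor of $\kappa(S)$, but none of the others.

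Showing that sensitivity is hard to approximate would not prove this, because a mechanism need not compute any sensitivity. We construct two nearby graphs with very different answers, *each* of which is computationally indistinguishable from a graph of small smooth sensitivity. One conceals which individuals to delete, and the other conceals what the missing individuals should contain.

Section 2 recalls the privacy notions, and Section 3 presents the schema and the queries. Section 4 gives the two mechanisms. Section 5 constructs the hard graph problems from which Section 6 derives the lower bounds. Related work and conclusions follow in Sections 7 and 8.

## 2. Preliminaries about Differential Privacy

### 2.1. Definition

We work in the model of [1]. A dp-schema is a set of star patterns with disjoint predicates. It partitions a compliant RDF graph into sub-graphs, one for each star and center, which we call *individuals*. Let $\mathbb G_n$ be the set of graphs that have $n$ individuals and obey the schema and its multiplicity bounds. Two of them are *neighbors* if they differ by the replacement of one individual. We write $\mathrm{dist}$ for the resulting path distance, and $\log$ for the logarithm to base 2.

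**Definition 1.** A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-*private* if $\Pr[\mathcal A(G)\in E]\le e^\epsilon\Pr[\mathcal A(G')\in E]+\delta$ for all neighbors $G,G'$ and all events $E$.

Iterating the definition gives, whenever $\mathrm{dist}(G,G')\le k$,

$$\Pr[\mathcal A(G)\in E]\le e^{\epsilon k}\big(\Pr[\mathcal A(G')\in E]+k\delta\big).\tag{1}$$

### 2.2. Local and smooth sensitivity

The local sensitivity $\mathrm{LS}(G)$ of a query $Q$ is the maximum of $|Q(G)-Q(G')|$ over the neighbors $G'$ of $G$. A $\beta$-*smooth upper bound* is a function $\mathcal U\ge \mathrm{LS}$ that changes by a factor of at most $e^\beta$ between neighbors. The pointwise smallest one is the *smooth sensitivity* [3],

$$\mathrm{SS}_\beta(G)=\max_{G'}e^{-\beta\,\mathrm{dist}(G,G')}\,\mathrm{LS}(G').$$

For $\beta\le\epsilon/(2\ln(2/\delta))$, adding Laplace noise of scale $2\,\mathcal U(G)/\epsilon$ is $(\epsilon,\delta)$-private [3]. This is the mechanism used in [1], so $\mathrm{SS}_\beta$ is the most that a better sensitivity estimate could deliver. As usual, we disregard finite precision when sampling from explicit distributions.

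### 2.3. The complexity assumption

**Hypothesis H.** No family of Boolean circuits of size $2^{O(N^{0.99})}$ decides satisfiability of 3-CNF formulas with $N$ clauses.

This is a non-uniform, fixed-exponent form of the Satisfiability Hypothesis of Stearns and Hunt [4, 5]. The algorithms recently reported to refute the Exponential Time Hypothesis save only logarithmic factors in the exponent [6], so they do not contradict H.

## 3. Schema and Queries

### 3.1. The query family

Fix a constant $j\ge1$. The schema has three stars.

- *Companies* have the predicate `sector`, of multiplicity 1.
- *Vacancies* have the predicates `postedBy` and `needs`$_1,\dots,$ `needs`$_j$, each of multiplicity 1.
- *People* have the predicates `has`$_1,\dots,$ `has`$_j$, of multiplicities $\kappa_1\ge\dots\ge\kappa_j\ge1$.

We call the last star $S$, and put $\kappa(S)=\prod_i\kappa_i$ and $K=\kappa(S)/\kappa_1$.

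**Example 3.1.** Suppose that each vacancy asks for one programming language and one spoken language. The query $Q_2$ counts the companies that could hire somebody:

```
SELECT (COUNT(DISTINCT ?x) AS ?c) WHERE {
  ?x :sector ?o .
  ?v :postedBy ?x ; :needs1 ?a1 ; :needs2 ?a2 .
  ?y :has1 ?a1 ; :has2 ?b2 .
  FILTER(sameTerm(?a2, ?b2)) }
```

The query $Q=Q_j$ is the same with $j$ attributes and $j-1$ equality filters. It splits into three elementary patterns, consecutive ones share exactly one variable, and the counted variable is a center. It therefore belongs to the fragment of [1].

A person determines a *box* $H_1\times\dots\times H_j$ with $|H_i|\le\kappa_i$, where $H_i$ is the set of values of `has`$_i$. A company $x$ determines the set $\mathrm{Req}(x)$ of $j$-tuples required by its vacancies. The company is *counted* if $\mathrm{Req}(x)$ meets the box of some person.

### 3.2. Gains and losses

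Let $\mathrm{gain}(G)$ be the maximum, over all possible boxes, of the number of uncounted companies $x$ for which $\mathrm{Req}(x)$ meets the box. Let $\mathrm{loss}_r(G)$ be the maximum number of companies that cease to be counted when at most $r$ people are deleted.

**Lemma 1.** *Let $G\in\mathbb G_n$ with $n\ge3$.*

1. *If $\mathrm{dist}(G,G')\le r$, then $-r-\mathrm{loss}_r(G)\le Q(G')-Q(G)\le r+r\,\mathrm{gain}(G)$.*
2. *$\mathrm{gain}(G)\le \mathrm{LS}(G)+1$.*
3. *For $r=\lceil\ln n/\beta\rceil$, we have $e^{-3\beta}\le \mathrm{SS}_\beta(G)\le 2r+r\,\mathrm{gain}(G)+\mathrm{loss}_r(G)$.*

*Proof.* (1) At most $r$ individuals are removed and at most $r$ are inserted. A removed or inserted company or vacancy concerns a single company. Any other company that stops being counted does so through the deletion of people alone. Any other company that starts being counted has an old vacancy matched by a new person.

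(2) If the gain is positive, there is a vacancy. Replacing it by a fresh person with the best box increases $Q$ by at least $\mathrm{gain}(G)-1$.

(3) If $\mathrm{dist}(G,G')<r$, part 1 applies to $G'$ and its neighbors, and bounds $\mathrm{LS}(G')$ as claimed. More distant graphs contribute at most $e^{-\beta r}n\le1$. For the lower bound, three replacements create a counted company, and hence a graph with $\mathrm{LS}\ge1$. $\square$

## 4. Towards Independence from Multiplicity

The query is well behaved under insertions, since $b$ new people achieve at most $b$ times what the best single person achieves. We therefore use the shifted inverse mechanism of Fang, Dong and Yi [7] with insertions in place of deletions. Insertions are described by *plans*, which give each company a coverage $\mathrm{cov}(x)$.

An *integral plan* with budget $b$ is a list of at most $b$ boxes. Here $\mathrm{cov}(x)$ is the number of them that meet $\mathrm{Req}(x)$.

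For *fractional plans*, write a tuple as $(a,u)$, where $a$ is its first coordinate. A fractional plan with budget $b$ consists of finitely supported numbers $z_u,\lambda_{a,u}\ge0$ with $\sum_u z_u\le bK$ and $\sum_a\lambda_{a,u}\le\kappa_1z_u$ for every $u$. Here

$$\mathrm{cov}(x)=\sum_u\min\Big(z_u,\sum_{a:\,(a,u)\in \mathrm{Req}(x)}\lambda_{a,u}\Big).$$

Let $\chi(x)$ be 1 if $x$ is counted and 0 otherwise. For either kind of plan, define

$$F_b(G)=b+\max_{\text{plans with budget }b}\ \sum_{\text{companies }x}\min\big(1,\chi(x)+\mathrm{cov}(x)\big).$$

Then $F_0=Q$, and $F_b$ increases with $b$. In the fractional case only tuples occurring in $G$ matter, so $F_b(G)$ is the value of a linear program of polynomial size.

**Lemma 2.** *Neighbors satisfy $F_b(G')\le F_{b+1}(G)$. Moreover, $F_b(G)-Q(G)$ is at most $2b(\mathrm{LS}(G)+1)$ for integral plans, and at most $3bK(\mathrm{LS}(G)+1)$ for fractional plans.*

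*Proof.* Fix a plan. Removing an individual increases no summand, and inserting a company or vacancy increases the sum by at most 1. The insertion of a person can be imitated with one more unit of budget. In an integral plan we append the person's box. In a fractional plan we add 1 to $z_u$ and to $\lambda_{a,u}$ for all $u\in H_2\times\dots\times H_j$ and $a\in H_1$. This proves the first claim.

For the second, $F_b-Q-b$ is at most the total coverage of the uncounted companies under an optimal plan. For integral plans this is at most $b\,\mathrm{gain}(G)$.

For a fractional plan, fix $u$ with $z_u>0$ and put $\sigma_x=\sum_{a:(a,u)\in\mathrm{Req}(x)}\lambda_{a,u}/z_u$. Make $\kappa_1$ independent draws, each returning $a$ with probability $\lambda_{a,u}/(\kappa_1z_u)$ and nothing with the remaining probability. The values drawn form a box together with $u$. This box meets $\mathrm{Req}(x)$ with probability at least $1-e^{-\sigma_x}\ge\frac12\min(1,\sigma_x)$. Hence $u$ contributes at most $2z_u\,\mathrm{gain}(G)$ to the total coverage, which is then at most $2bK\,\mathrm{gain}(G)$. Lemma 1(2) finishes both cases. $\square$

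**Theorem 1.** *Let $\epsilon>0$, $\gamma\in(0,1)$ and $\tau=\lceil\frac2\epsilon\ln\frac{n+1}\gamma\rceil$. For all multiplicities, there are two $(\epsilon,0)$-private mechanisms for $Q_j$ whose errors on every $G\in\mathbb G_n$ are bounded as follows, with probability at least $1-\gamma$:*

1. *by $4\tau(\mathrm{LS}(G)+1)$, with no restriction on running time;*
2. *by $6\tau K(\mathrm{LS}(G)+1)$, in polynomial time.*

*Proof.* For $y\in\{0,\dots,n\}$ let $\ell(y)=\min\{b\in\mathbb N_0:F_b(G)\ge y\}$, which is at most $n$. Put $\ell(n+1)=\infty$. By Lemma 2, the penalty

$$\max\{\ell(y)-\tau,\ \tau-\ell(y+1)\}$$

changes by at most 1 between neighbors. Output $y$ with probability proportional to $\exp(-\epsilon\cdot\text{penalty}/2)$. This is the exponential mechanism, which is $(\epsilon,0)$-private [8].

The largest $y$ with $\ell(y)\le\tau$ has penalty at most 0. So the output has penalty below $\tau$, except with probability $(n+1)e^{-\epsilon\tau/2}\le\gamma$. In that case $\ell(y+1)>0$ and $\ell(y)<2\tau$, which give $Q(G)\le y\le F_{2\tau}(G)$. Now apply Lemma 2 to each kind of plan. The fractional version solves $n+1$ linear programs. $\square$

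## 5. Hiding Cliques in Sparse Graphs

We now build the two problems behind the lower bound. The starting point is Manurangsi's graph of partial assignments [9], subsampled as in [10]. We need two further properties. Unsatisfiable formulas must yield graphs in which *all* small sets are very sparse. Satisfiable formulas must sometimes yield a clique with nothing dense left after its removal.

### 5.1. Preliminary notions

Throughout Sections 5 and 6, $N$ is large and

$$\theta=\lceil N^{1/50}\rceil,\qquad p=\theta^{-2},\qquad t=\theta^8,\qquad d=\theta^{18},\qquad k=\theta^{20},$$

$$R=2^\theta,\qquad M=2^{\lceil N^{0.965}\rceil},\qquad n=2^{\lceil N^{0.99}\rceil}.$$

We assume $\kappa_1\le2^{(\log n)^{1/50}}$ and put $c=\kappa_1+\dots+\kappa_j$. Then

$$c,\,K,\,\kappa(S)\le R^{o(1)},\qquad k\le\sqrt{\log n},\qquad d\le(\log n)^{0.37}.\tag{2}$$

**Definition 2.** An undirected graph is *sparse* if every nonempty set of at most $R$ vertices contains a vertex with at most $d$ neighbors in the set. A $k$-clique $w$ of a graph $\Gamma$ is *isolated* if $\Gamma-w$ is sparse and every vertex outside $w$ has at most $d$ neighbors in $w$.

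Both problems concern graphs on the vertex set $[M]$. In both, the no-instances are those whose graph is sparse.

- **Isolated Clique.** The yes-instances have an isolated $k$-clique.
- **Colorful Clique.** The vertices carry colors from $[c]$. The yes-instances have a clique with exactly one vertex of each color.

A circuit *separates* a problem if it accepts all yes-instances and rejects all no-instances. For small $c$ the two classes of Colorful Clique overlap. Then no circuit separates them, which does no harm below.

### 5.2. Removing near-solutions

Assignments that almost satisfy a formula would create unwanted dense subgraphs. We measure them by

$$Z(\psi)=\sum_\alpha4^{-\theta\,\mathrm{viol}(\alpha)},$$

where $\mathrm{viol}(\alpha)$ is the number of clauses of $\psi$ violated by the assignment $\alpha$. To make $Z$ small, we first delete a few clauses so that exact solutions dominate the sum. We then hash, following Valiant and Vazirani [11].

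**Lemma 3.** *A randomized polynomial-time procedure maps a 3-CNF $\varphi$ with $N$ clauses to a CNF $\psi$ on $m\le N^{1+o(1)}$ variables, with clauses of width at most 3 and at most $D=O(1)$ occurrences of each variable, such that:*

1. *if $\varphi$ is unsatisfiable, then always $Z(\psi)\le2^{-N}$;*
2. *if $\varphi$ is satisfiable, then with probability at least $2^{-N^{0.98+o(1)}}$, $\psi$ is satisfiable and $Z(\psi)\le10$.*

*Proof.* We use Dinur's quasi-linear PCP theorem [12] in its bounded-occurrence form (see also [9]). It produces in polynomial time a 3-CNF $\varphi_0$ with at most $m_0=N\,\mathrm{polylog}\,N$ variables and clauses, each variable occurring $O(1)$ times. If $\varphi$ is satisfiable, so is $\varphi_0$. Otherwise every assignment violates $\Omega(N)$ clauses of $\varphi_0$.

Choose uniformly a set $J$ of at most $m_0/\theta$ clauses and an integer $q\in\{0,\dots,m_0\}$. Then choose a uniform Toeplitz matrix $T$ over $\mathbb F_2$ with $q$ rows, and a uniform $y\in\mathbb F_2^q$. By fast polynomial multiplication [13], the map $\alpha\mapsto T\alpha$ has a circuit with $N^{1+o(1)}$ gates of fan-in and fan-out at most 2.

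The formula $\psi$ has the variables of $\varphi_0$ and one variable per gate. Its clauses are those of $\varphi_0$ outside $J$, a constant number per gate asserting that the gate is correct, and $q$ unit clauses asserting that the output is $y$.

If $\varphi$ is unsatisfiable, every assignment still violates $\Omega(N)$ clauses. Thus $Z(\psi)\le2^m4^{-\theta\,\Omega(N)}\le2^{-N}$.

Suppose that $\varphi$ is satisfiable. Let $s(J)$ be the number of assignments satisfying all clauses of $\varphi_0$ outside $J$. Let $J^*$ maximize $s(J)2^{-\theta|J|}$ over all sets of clauses. Since $s(\emptyset)\ge1$ and $s(J^*)\le2^{m_0}$, we have $|J^*|\le m_0/\theta$. So with probability at least $2^{-N^{0.98+o(1)}}$ we choose $J=J^*$ and $q=\lfloor\log s(J)\rfloor$. Condition on this event. Maximality gives

$$Z(\varphi_0\setminus J)\le\sum_{J'\cap J=\emptyset}4^{-\theta|J'|}s(J\cup J')\le s(J)(1+2^{-\theta})^{m_0}=(1+o(1))\,s(J).$$

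An assignment of $\psi$ is determined by an assignment $\alpha$ of $\varphi_0$ and the set of incorrect gates. Each incorrect gate violates a clause, and so does each output bit that differs from $y$. The output does not depend on $y$, so averaging over $y$ gives

$$\mathbb E\,Z(\psi)\le Z(\varphi_0\setminus J)\,(1+4^{-\theta})^{m}\;2^{-q}(1+4^{-\theta})^q\le2+o(1).$$

Hence $Z(\psi)\le10$ with probability at least $3/4$.

The events $T\alpha=y$ are pairwise independent. The number of solutions of $\varphi_0\setminus J$ that satisfy this equation has mean $\mu\ge1$, so it is positive with probability at least $\mu^2/(\mu^2+\mu)\ge1/2$. Both requirements therefore hold with conditional probability at least $1/4$. $\square$

### 5.3. The graph of views

A *view* is a partial assignment $u\in\{0,1,*\}^m$. Its *weight* is $p^{|u|}(1-p)^{m-|u|}$, where $|u|$ is the number of assigned variables. A view is *legal* if it falsifies no clause of $\psi$. Two views are *compatible* if they agree on the variables that both assign.

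For each legal view, the random graph $\Gamma_\rho$ has an independent Poisson number of vertices labeled by it, with mean $\rho$ times its weight. Distinct vertices are adjacent if their labels are compatible.

We use two published results.

- *Pyber's theorem* [14]. A graph on $v$ vertices with average degree greater than $32t^2\log v$ has a $t$-regular subgraph.
- *Finner's inequality* [15]. On a product of finite measure spaces, let each function $g_i\ge0$ depend on a set $A_i$ of coordinates, with every coordinate in exactly $t$ of these sets. Then $\int\prod_ig_i\le\prod_i(\int g_i^t)^{1/t}$, where the $i$-th integral on the right is over the coordinates in $A_i$.

**Lemma 4.** *For $\psi$ as in Lemma 3,*

$$\Pr[\Gamma_\rho\text{ is not sparse}]\le\sum_{i\ge t}\Big(R^t\rho^2\big(2Z(\psi)\big)^{1/t}\Big)^i.$$

*Proof.* We first count bicliques, adapting the argument of [9]. Consider tuples of $t$ left and $t$ right legal views in which every left view is compatible with every right view. Let $B$ be the sum, over these tuples, of the product of the $2t$ weights. We claim that $B\le2Z(\psi)$.

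Give each tuple a type $\sigma\in\{0,1,\mathsf L,\mathsf R\}^m$ as follows. A variable has type $\mathsf L$ if the left views give it both values. In that case no right view assigns it. Type $\mathsf R$ is symmetric. Every other variable receives at most one value from the whole tuple. Its type is that value, or 0 if there is none, and we call it *fixed*.

Let $f_{\mathsf L}$ and $f_{\mathsf R}$ count the variables of types $\mathsf L$ and $\mathsf R$, and let $f=f_{\mathsf L}+f_{\mathsf R}$. Let $\nu$ be the maximum number of variable-disjoint clauses falsified by the fixed part of $\sigma$. A legal view omits a variable from each of these clauses. So the views that can occur on the left in type $\sigma$ have total weight at most

$$(1+p)^{f_{\mathsf L}}(1-p)^{f_{\mathsf R}}(1-p^3)^\nu .$$

The symmetric bound holds on the right. Therefore

$$B\le\sum_\sigma(1-p^2)^{tf}(1-p^3)^{2t\nu}\le\sum_\sigma e^{-\theta^4f-2\theta^2\nu}.$$

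Let $\alpha$ be $\sigma$ with $\mathsf L$ and $\mathsf R$ replaced by 0. A clause violated by $\alpha$ contains a non-fixed variable or meets one of the $\nu$ disjoint clauses. Thus $\mathrm{viol}(\alpha)\le D(f+3\nu)$, and for large $N$ the term of $\sigma$ is at most $4^{-\theta\,\mathrm{viol}(\alpha)}e^{-\theta^4f/2}$. Summing over $\alpha$ and over the placements of $\mathsf L$ and $\mathsf R$ gives

$$B\le Z(\psi)\big(1+2e^{-\theta^4/2}\big)^m\le2Z(\psi).$$

Next fix a $t$-regular bipartite graph $\Phi$ with $i$ labeled vertices on each side. The $a$-th factorial moment of a Poisson variable is the $a$-th power of its mean. Hence the expected number of embeddings of $\Phi$ in $\Gamma_\rho$ is $\rho^{2i}$ times the total weight of the labelings of $\Phi$ by legal views that are compatible along edges.

Let $g(u_1,\dots,u_t)$ be the total weight of the legal views compatible with all of $u_1,\dots,u_t$. Taking weight as the measure on legal views, we have $\int g^t=B$. Summing out the right side of $\Phi$ leaves a product of $i$ copies of $g$, with each left vertex occurring in exactly $t$ of them. By Finner's inequality, the total weight of the labelings is at most $B^{i/t}$. This step is the Galvin–Tetali inequality [16], with the proof from [17].

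Finally, a graph that is not sparse has a subgraph on at most $R$ vertices with minimum degree above $d$. That subgraph has a bipartite subgraph of average degree above $d/2>32t^2\log R$. By Pyber's theorem, the graph then contains some $\Phi$ with $t\le i\le R$. For each $i$ there are at most $i^{ti}\le R^{ti}$ choices of $\Phi$, and a union bound completes the proof. $\square$

### 5.4. Hardness

To obtain an isolated clique, we sample at so low a rate that the clique itself is unlikely to appear. Conditioned on its appearance, no other dense structure is likely to be present. We can afford to repeat the experiment until this happens.

**Lemma 5.** *Assume H. For every constant $a$, there are infinitely many $N$ for which neither problem is separated by a circuit of size $n^a$.*

*Proof.* Given $\varphi$, apply Lemma 3. For Isolated Clique, sample $\Gamma_\rho$ with $\rho=R^{-t}$. For Colorful Clique, sample it with $\rho=R$ and color the vertices independently and uniformly.

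To sample $\Gamma_\rho$, draw a Poisson number of independent views, with mean $\rho(1+p)^m$, and discard the illegal ones. Each coordinate of a view is $0$, $1$ or $*$ in the proportions $p:p:1-p$. The mean is at most $2^{N^{0.96+o(1)}}=o(M)$. If the Poisson number exceeds $M$, output an edgeless graph. Otherwise pad with vertices of degree zero to reach $M$ vertices. This takes time $M^{O(1)}$, up to statistical error $2^{-N}$.

**Unsatisfiable case.** For both rates,

$$R^t\rho^2(2Z(\psi))^{1/t}\le2^{\theta(t+2)-(N-1)/t}\le2^{-N/(2t)} .$$

By Lemma 4, the output is sparse except with probability $O(2^{-N/2})$.

**Satisfiable case.** Condition on the event in Lemma 3(2), and fix a solution $\alpha$ of $\psi$. Call a vertex *correct* if its label is a restriction of $\alpha$. These restrictions are legal and pairwise compatible, and their total weight is 1.

For Colorful Clique, the number of correct vertices of each color is Poisson with mean $R/c$. By (2), all colors appear with probability $1-o(1)$, and we obtain a yes-instance.

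For Isolated Clique, let $w$ be the set of correct vertices. Then

$$\Pr[|w|=k]=e^{-\rho}\rho^k/k!\ge2^{-O(\theta^{29})}=2^{-O(N^{0.58})}.$$

Condition on this event. The labels in $w$ are now independent, and each assigns each variable independently with probability $p$. The law of the other vertices is unchanged. Each of the following events has probability $o(1)$.

- *More than $M$ views are drawn.* This follows from Markov's inequality.
- *$\Gamma_\rho-w$ is not sparse.* This event is independent of $w$ and implies that $\Gamma_\rho$ is not sparse. Lemma 4 bounds its probability by $\sum_{i\ge t}(20R^{-t})^i$.
- *Some vertex outside $w$ disagrees with $\alpha$ on fewer than $t$ variables.* The views with exactly $i$ disagreements have total weight $\binom mip^i$. So the expected number of such vertices is at most $((m+1)/R)^t$.
- *Some $t$ vertices of $w$ all omit the same $t$ variables.* The probability is at most $(km)^t(1-p)^{t^2}\le(km\,e^{-\theta^6})^t$.

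Suppose that none occurs. A vertex outside $w$ disagrees with $\alpha$ on at least $t$ variables, and its neighbors in $w$ must omit all of them. It therefore has fewer than $t\le d$ neighbors in $w$, and $w$ is isolated.

**Conclusion.** For either problem, a satisfiable formula gives a yes-instance with probability at least $2^{-N^{0.98+o(1)}}$. Given a separating circuit of size $n^a$, run $\lceil2^{N^{0.985}}\rceil$ independent trials and accept if some trial is accepted. This decides $\varphi$ with error $o(1)$.

There are $2^{O(N\log N)}$ formulas. After taking the majority of polynomially many runs, we can therefore fix coins that work for all of them. The resulting circuit has size $2^{O(N^{0.99})}$. If the lemma failed, such a circuit would exist for every large $N$, contradicting H. $\square$

A minimax argument, in the style of the hard-core lemma [18], turns this worst-case statement into indistinguishability.

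**Lemma 6.** *Assume H. For every constant $a$ and infinitely many $N$, each of the two problems has a distribution on yes-instances and a distribution on no-instances such that every randomized circuit $C$ of size $n^a$ satisfies*

$$\Pr_{\rm yes}[C=1]-\Pr_{\rm no}[C=1]\le1/n .$$

*Proof.* Consider the game in which one player picks a deterministic circuit $C$ of size $n^a$, and the other picks a yes-instance $x$ and a no-instance $x'$. The payoff to the first player is $C(x)-C(x')$.

If the value is at most $1/n$, take the marginals of an optimal strategy of the second player. Randomized circuits are covered by averaging over their coins.

Otherwise, some distribution on circuits accepts every yes-instance with probability at least $1/n$ higher than every no-instance. Instances have fewer than $n$ bits. By Hoeffding's inequality, some sample of $O(n^3)$ circuits estimates all these probabilities within $1/(3n)$. Thresholding the estimate gives a separating circuit of size at most $n^{a+5}$. Lemma 5 excludes this, for both problems at once, for infinitely many $N$. $\square$

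## 6. The Lower Bound for SPARQL

### 6.1. The RDF graphs

Partition the colors into sets $C_1,\dots,C_j$ with $|C_i|=\kappa_i$. The construction takes a graph $\Gamma$ on $[M]$, a colored graph $\Lambda_v$ on $[M]$ for each $v\in[M]$, and a set of *active* vertices. Each active $v$ comes with a colorful clique $P_v$ of $\Lambda_v$. The RDF graph contains the following individuals.

- **People.** There is one for each $v\in[M]$. If $v$ is active, its `has`$_i$ values are the $\kappa_i$ pairs $(v,z)$ with $z\in P_v$ of color in $C_i$. Otherwise it has a single triple, with an unused value.
- **Companies.** There is a company $(h,I)$ for each $\theta$-clique $h$ of $\Gamma$ and each $I\in C_1\times\dots\times C_j$.
- **Vacancies.** For each $v\in h$ and each clique $(z_1,\dots,z_j)$ of $\Lambda_v$ with color sequence $I$, the company $(h,I)$ posts a vacancy requiring $((v,z_1),\dots,(v,z_j))$.

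This makes at most $M+M^\theta\kappa(S)(1+\theta M^j)\le2^{N^{0.985+o(1)}}$ individuals. We add companies without vacancies until there are $n$. The result lies in $\mathbb G_n$ and can be built in time $n^{O(1)}$.

By construction, *the company $(h,I)$ is counted exactly when $h$ contains an active person.* Deactivating a $k$-clique of $\Gamma$, starting with everyone active, therefore lowers the answer by

$$\Delta=W\kappa(S),\qquad\text{where } W=\binom k\theta .$$

The next lemma gives two ways to rule out any comparable change nearby. Either there is no such clique, or it is already inactive and no new person can restore many of its companies.

**Lemma 7.** *Let $j\ge2$ and $(\log n)^{-O(1)}\le\beta\le1$. Suppose that $G$ is built in one of two ways:*

- *(A) $\Gamma$ is sparse and everyone is active;*
- *(B) $\Gamma$ has an isolated clique $w$, exactly the people outside $w$ are active, and $\Lambda_v$ is sparse for every $v\in w$.*

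*Then $\beta K\,\mathrm{SS}_\beta(G)/(\log n)^j<\Delta/2$ for large $N$.*

*Proof.* In a sparse graph, any set of at most $R$ vertices can be ordered so that each vertex has at most $d$ later neighbors. We count cliques by their first vertex in such an order. Let $r=\lceil\ln n/\beta\rceil$, which is $N^{O(1)}\le R$.

**Gain.** In case (A) the gain is 0. In case (B), the uncounted companies with vacancies have $h\subseteq w$. A box uses at most $c\le R$ values. For $v\in w$, let $U_v$ be the set of $z$ such that the box uses $(v,z)$. The graphs $\Lambda_v[U_v]$ contain at most $\sum_v|U_v|\,d^{j-1}\le c\,d^{j-1}$ cliques of size $j$ in total. Each such clique determines $I$, so it serves at most $W$ uncounted companies. Since $c\le j\kappa_1$,

$$\mathrm{gain}(G)\le Wc\,d^{j-1}\le j\,d^{j-1}\Delta/K .$$

**Loss.** Put $w=\emptyset$ in case (A). If a set $X$ of at most $r$ people is deleted, the companies lost have $h\subseteq X\cup w$ and $h\not\subseteq w$. Order $X\setminus w$ as above. The first vertex of $h\setminus w$ has at most $d$ later neighbors in $X\setminus w$ and at most $d$ neighbors in $w$. So there are at most $r(2d)^\theta$ such cliques $h$. Since $W\ge(k/\theta)^\theta=\theta^{19\theta}$, we have $(2d)^\theta/W\le(2/\theta)^\theta\le1/R\le1/K$. Hence

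$$\mathrm{loss}_r(G)\le r(2d)^\theta\kappa(S)\le r\Delta/K .$$

Lemma 1(3) and $\Delta\ge K$ now give $\mathrm{SS}_\beta(G)\le r(3+jd^{j-1})\Delta/K$. Using $r\le2\log n/\beta$ and (2), the quantity in the statement is $O\big(\Delta(\log n)^{-0.63(j-1)}\big)=o(\Delta)$. $\square$

### 6.2. Main result

**Theorem 2.** *Assume H and fix $j\ge2$. Let the parameters be functions of $n$ with*

$$\kappa_1\le2^{(\log n)^{1/50}},\qquad 0<\epsilon\le1,\qquad \delta\le1/n,\qquad(\log n)^{-O(1)}\le\beta\le1 .$$

*Let $\mathcal A$ be any polynomial-time $(\epsilon,\delta)$-private mechanism. Then for infinitely many $n$ there is a graph $G\in\mathbb G_n$ with*

$$\Pr\left[\,|\mathcal A(G)-Q_j(G)|>\frac{\beta K}{(\log n)^j}\,\mathrm{SS}_\beta(G)\right]\ \ge\ \frac13\,e^{-\epsilon\sqrt{\log n}}.$$

*Proof.* Write $\pi$ for the right-hand side, and suppose that the conclusion fails for all large $n$. Put

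$$\mathrm{fail}(G)=\Pr\big[|\mathcal A(G)-Q(G)|\ge\Delta/2\big].$$

By Lemma 7, $\mathrm{fail}(G)<\pi$ on graphs of kinds (A) and (B).

Consider the test that builds $G$ as in Section 6.1, computes $Q(G)$, runs $\mathcal A$, and accepts if the error is at least $\Delta/2$. It has randomized circuits of size $n^a$ for some constant $a$. Take a large $N$ and the distributions that Lemma 6 provides for this $a$.

Draw $\Gamma$ from the yes-distribution of Isolated Clique, and fix an isolated clique $w$ in it. Draw each $\Lambda_v$ independently from the yes-distribution of Colorful Clique, and fix a colorful clique $P_v$ in it. Let $G^+$ be the RDF graph with everyone active. Let $G^-$ be the one in which exactly the people of $w$ are inactive. Then

$$\mathrm{dist}(G^+,G^-)\le k,\qquad Q(G^+)-Q(G^-)=\Delta .$$

**The graph $G^+$.** Its construction does not use $w$. Condition on all the pairs $(\Lambda_v,P_v)$ and hard-wire them into the test, leaving $\Gamma$ as the input. Drawing $\Gamma$ from the no-distribution instead produces a graph of kind (A). By Lemma 6,

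$$\mathbb E\,\mathrm{fail}(G^+)\le\pi+1/n .$$

**The graph $G^-$.** Its construction does not use $P_v$ for $v\in w$. Condition on $\Gamma$ and $w$, and switch the $k$ graphs $\Lambda_v$ with $v\in w$ to the no-distribution, one at a time. At each step, condition on everything else and hard-wire it. By Lemma 6, each step lowers the acceptance probability by at most $1/n$. The final graph is of kind (B), so

$$\mathbb E\,\mathrm{fail}(G^-)\le\pi+k/n .$$

**Privacy.** For each outcome of the draw, apply (1) to the event that the output exceeds $Q(G^-)+\Delta/2$. This gives $1-\mathrm{fail}(G^+)\le e^{\epsilon k}(\mathrm{fail}(G^-)+k\delta)$. Taking expectations and using $k\le\sqrt{\log n}$,

$$1\le\pi+\frac1n+e^{\epsilon k}\Big(\pi+\frac{2k}n\Big)\le\frac23+o(1),$$

which is a contradiction. $\square$

Take $\epsilon$ constant and ask for accuracy with probability $1-1/n$. By Lemma 1(3), $\mathrm{LS}+1=O(\mathrm{SS}_\beta)$. Under the assumptions of Theorem 2, the two theorems thus show that *the best polynomial-time ratio between error and smooth sensitivity is $K$, up to polylogarithmic factors.* For equal multiplicities, $K=\kappa(S)^{1-1/j}$.

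The graphs $G^+$ and $G^-$ differ only in people, so the lower bound persists if companies and vacancies need no protection. It also bounds every efficient replacement for elastic sensitivity.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\delta>0$ and $\beta=\epsilon/(2\ln(2/\delta))$. Let $\mathcal U$ be a polynomial-time computable $\beta$-smooth upper bound for $Q_j$. Then for infinitely many $n$, some $G\in\mathbb G_n$ has $\mathcal U(G)\ge K\,\mathrm{SS}_\beta(G)/(\log n)^{O(1)}$.*

*Proof.* Laplace noise of scale $2\,\mathcal U(G)/\epsilon$ exceeds $2\,\mathcal U(G)\ln n/\epsilon$ in absolute value with probability $1/n$. This is below the probability in Theorem 2. On the graphs given by that theorem, we therefore have $2\,\mathcal U(G)\ln n/\epsilon>\beta K\,\mathrm{SS}_\beta(G)/(\log n)^j$. Finally, $\epsilon\ge\beta\ge(\log n)^{-O(1)}$. $\square$

Against local sensitivity, two people suffice, and the probability of error is constant for all $\epsilon\le1$.

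**Theorem 3.** *Under the assumptions of Theorem 2, for infinitely many $n$ some $G\in\mathbb G_n$ has*

$$\Pr\left[\,|\mathcal A(G)-Q_j(G)|>\frac{K}{(\log n)^j}\,(\mathrm{LS}(G)+1)\right]\ge\frac1{10}.$$

*Proof.* Use the construction with two people, and with the single set $h=\{1,2\}$ in place of the cliques of $\Gamma$. Deactivating both people lowers the answer by $\Delta=\kappa(S)$.

If both are active, then $\mathrm{gain}=\mathrm{loss}_1=0$. If both are inactive and $\Lambda_1,\Lambda_2$ are sparse, then $\mathrm{loss}_1=0$ and $\mathrm{gain}\le c\,d^{j-1}$, as in Lemma 7. In either case, Lemma 1(1) gives $\mathrm{LS}\le1+j\kappa_1d^{j-1}$, so the threshold in the statement is below $\Delta/2$.

Suppose that the theorem fails, and draw $G^+$ and $G^-$ as before. Then $\mathrm{fail}(G^+)<1/10$, and switching $\Lambda_1$ and $\Lambda_2$ gives $\mathbb E\,\mathrm{fail}(G^-)\le1/10+2/n$. Applying (1) at distance 2 yields $1\le(1+e^2)/10+o(1)$, which is false. $\square$

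## 7. Related Work

The closest work concerns instance-specific accuracy for joins and computational barriers to privacy. We discuss the two in turn.

### 7.1. Private counting over joins

Dong and Yi [19] approximate smooth sensitivity in polynomial time for conjunctive queries without projection, under tuple-level privacy. Their impossibility result for projections is information-theoretic and concerns a different benchmark, neighborhood optimality. Our benchmark is attained by the mechanism of [3], so the obstacle here is purely computational.

When an individual owns many tuples, R2T [20] answers counts without projection with error within polylogarithmic factors of the largest individual contribution. The shifted inverse mechanism [7] handles general monotone queries, and its authors also give polynomial-time relaxations. Theorem 1 uses their selection step, with a relaxation designed for boxes. Knop and Steinke [21] count distinct elements with error governed by the number of items per person, which can be much larger than any person's influence on the answer. None of these works rules out an efficient mechanism that matches smooth sensitivity.

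### 7.2. Computational barriers

Hardness is known for large query workloads [22] and for high-dimensional estimation [23]. Linder et al. [24] prove lower bounds for a single real-valued function, but with black-box access to that function. Hillebrand et al. [25] prove hardness for the STV voting rule, for mechanisms that must meet two accuracy requirements at different margins. We know of no published lower bound against smooth sensitivity that covers all efficient mechanisms for one fixed counting query.

Section 5 builds on the hardness of Densest $k$-Subgraph in [9, 10]. Strong clique-versus-sparse gaps were obtained in [26] from a planted clique hypothesis. We derive the gap we need, together with isolation of the clique, from a worst-case assumption.

## 8. Conclusions

The dependence on multiplicity in [1] can be improved, but only in part. For the queries $Q_j$, privacy alone forces no multiplicity factor beyond local sensitivity. In polynomial time the largest factor of $\kappa(S)$ can be removed. Under H, and for multiplicities up to $2^{(\log n)^{1/50}}$, the product of the others must remain, up to polylogarithmic factors.

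The bounds are asymptotic, and we have not optimized the exponents. We do not determine the optimal factor for every query in the fragment, nor for multiplicities polynomial in $n$. It also remains open whether smooth sensitivity can be matched efficiently when both $\epsilon$ and the permitted failure probability are constant. In that regime our lower bound applies only to local sensitivity.
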